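# THE LARGEST COEFFICIENTS IN FACETS OF THE BIPARTITE SUBGRAPH POLYTOPE AND THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

We prove that, for all sufficiently large $n$, the bipartite subgraph polytope and the cut polytope of the complete graph $K_n$ each have a facet in which two nonzero coefficients differ by a factor of at least $(2^{-15}n)^{\binom n2}$. No 0/1-polytope of this dimension requires integral coefficients larger than $n^{\binom n2}$, so the bound is best possible apart from the constant $2^{-15}$. The proof rests on a method that turns certain large systems of linear equations into facets with the help of few additional nodes. We also obtain the corresponding result for the cut polytope of $K_{n,n}$, and we show that the largest coefficient required by graphs of order $\nu$ and maximum degree three is $2^{\Theta(\nu\log\nu)}$.

*Key words.* Max-cut problem, bipartite subgraph polytope, cut polytope, facets, size of coefficients.

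**1. Introduction and notation.** This paper is concerned with the size of the numbers that a complete linear description of the max-cut problem must contain. Barahona, Grötschel and Mahjoub (1985) introduced several operations on facets of the bipartite subgraph polytope and used them to produce coefficients of about $n^2/4$ in graphs of order $n$. We show that the largest coefficient is in fact
$$\bigl(\Theta(n)\bigr)^{\binom n2},$$
both for this polytope and for the cut polytope studied by Barahona and Mahjoub (1986). On average, each edge of $K_n$ multiplies the largest coefficient by a factor of order $n$.

For arbitrary 0/1-polytopes of dimension $d$ the largest coefficient is $d^{d/2}2^{-\Theta(d)}$. This follows from the matrices of Alon and Vũ (1997), which build on Håstad (1994); cf. Ziegler (2000). Our result says that the two polytopes of $K_n$, where $d=\binom n2$, attain this maximum up to a factor $2^{O(d)}$.

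Many classes of facets of the cut polytope are surveyed by Deza and Laurent (1997). The hypermetric facets, for instance, have coefficients at most $2^{O(n\log n)}$, cf. Avis and Grishukhin (1993). We know of no published lower bound for either polytope that goes beyond this order. The closest results concern polynomials of fixed degree $k$ on the Boolean cube. Podolskii (2009) and Babai, Hansen, Podolskii and Sun (2010) showed that prescribing the signs, resp. the zeros, of such a polynomial can force integral coefficients of size $n^{\Omega(n^k)}$. For $k=2$ this yields hyperplanes with large coefficients in the space of the cut polytope, but these need not support the polytope.

In §2 we state the main theorem. In §3 we show how a facet can be made to satisfy about $n^2/2$ prescribed linear equations at the expense of $o(n)$ nodes. Suitable equations are constructed in §§4 and 5, and §6 treats graphs that are not complete.

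All graphs $G=[V,E]$ are finite, undirected and simple. For disjoint node sets $X,Y$ we denote by $[X:Y]$ the set of edges between them, and $\delta(W):=[W:V\setminus W]$ is a *cut*. For edge weights $w$ we write $w[X:Y]$ for the total weight of $[X:Y]$. The incidence vector of a set $Z$ is $\chi^Z$. We put $[\ell]:=\{0,1,\dots,\ell-1\}$. Logarithms are to the base two.

A facet of a full-dimensional rational polytope is defined by a unique inequality $a^Tx\le a_0$ in which the entries of $a$ are relatively prime integers. We call $a_0-a^Tx$ the *slack function* of the facet and $\max_e|a_e|$ its *height*. The *spread* of the facet is the largest ratio $|a_f/a_e|$ with $a_e\neq0$. The spread does not depend on the scaling of the inequality, and it never exceeds the height.

**2. The two polytopes and the size of their facets.** The *bipartite subgraph polytope* and the *cut polytope* of $G=[V,E]$ are
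$$P_B(G):=\operatorname{conv}\{\chi^F\mid F\subseteq E,\ [V,F]\text{ bipartite}\},\qquad \mathrm{CUT}(G):=\operatorname{conv}\{\chi^{\delta(W)}\mid W\subseteq V\}.\tag{2.1}$$
Both have dimension $|E|$, cf. Barahona, Grötschel and Mahjoub (1985). The bipartite edge sets are the subsets of cuts, so an inequality with nonnegative coefficients is valid for one polytope if and only if it is valid for the other.

A facet of a full-dimensional 0/1-polytope in $\mathbb R^d$ contains $d$ affinely independent 0/1-vectors. Subtracting one of them from the others gives a $(d-1,d)$-matrix with entries $0,\pm1$, whose signed maximal minors form an integral normal vector. Hadamard's inequality therefore gives the well-known bound
$$\text{height}\le d^{d/2}.\tag{2.2}$$
This proves the second assertion of our main result.

THEOREM 2.3. *For all sufficiently large $n$, each of the polytopes $P_B(K_n)$ and $\mathrm{CUT}(K_n)$ has a facet of spread at least $(2^{-15}n)^{\binom n2}$. Every facet of either polytope has height at most $n^{\binom n2}$.*

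We shall obtain the facets from faces of lower dimension by means of two standard facts.

LEMMA 2.4. *Let $F$ be a nonempty face of a full-dimensional rational polytope $P$.*

(a) *Every affine function that vanishes on $F$ is a linear combination of the slack functions of the facets containing $F$.*

(b) *Let $F=\pi(P')$, where $P'$ is a full-dimensional rational polytope and $\pi$ is affine and injective. Then the slack function of every facet of $P'$ is a positive multiple of $h\circ\pi$ for the slack function $h$ of some facet of $P$.*

PROOF. The affine hull of $F$ is the intersection of the hyperplanes of the facets containing $F$, cf. Schrijver (1986, Chapter 8). This gives (a). In (b), the inequalities $h\circ\pi\ge0$ describe $P'$, and any description of $P'$ contains a positive multiple of each facet inequality. ∎

It is convenient to regard affine functions of cuts as polynomials, cf. De Simone (1990). Let $G$ have node set $V\cup\{r\}$, where the *root* $r$ is adjacent to all other nodes. A point $z=\chi^W\in\{0,1\}^V$ corresponds to the cut vector $x=\chi^{\delta(W)}$ by
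$$x_{rv}=z_v,\qquad x_{uv}=z_u+z_v-2z_uz_v\qquad(u,v\in V).\tag{2.5}$$
A *quadratic* is a multilinear polynomial $q(z)$ of degree at most two, and $q_{uv}$ denotes its coefficient of $z_uz_v$. Under (2.5) the affine functions $a_0-a^Tx$ correspond bijectively to the quadratics with $q_{uv}=0$ for all nonadjacent $u,v$. For edges $uv$ within $V$ we have $q_{uv}=2a_{uv}$.

A quadratic $p$ *exposes* a set $S\subseteq\{0,1\}^V$ if it is zero on $S$ and positive on the rest of $\{0,1\}^V$. If $p$ exposes $S$ and a quadratic $q$ is nonnegative on $S$, then for all large $\Lambda$
$$q+\Lambda p\quad\text{exposes}\quad\{z\in S\mid q(z)=0\}.\tag{2.6}$$

**3. Facets from systems of equations.** Faces have often been used to simulate constraints, for example by Billera and Sarangarajan (1996). Auxiliary nodes, however, bring new edges, and the coefficients of these edges may destroy the relations one wants to impose. The following construction avoids this difficulty.

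Let $N$ be a node set and let $w$ be a vector of unknown real weights on the edges of the complete graph on $N$. A *box* consists of four nonempty lists $\mathscr A,\mathscr B,\mathscr C,\mathscr D$ of subsets of $N$ such that every set in the first two lists is disjoint from every set in the last two. It stands for the equations
$$w[A\cap B:C\cap D]=0\qquad\text{for all } A\in\mathscr A,\ B\in\mathscr B,\ C\in\mathscr C,\ D\in\mathscr D.\tag{3.1}$$
The *size* of the box is the sum of the lengths of its lists, whereas the number of its equations is their product. A single equation $w[X:Y]=0$ is a box of size four. A *system* on $N$ is a nonempty finite family of boxes, and its size is the sum of their sizes.

THEOREM 3.2 (Encoding of a System). *Let $\Sigma$ be a system of size $s$ on $N$, and let $L$ be a set of $s$ new nodes. There is a nonempty set $S\subseteq\{0,1\}^{N\cup L}$ with the following properties.*

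(a) *$S$ is exposed by a quadratic $p$ with $p_{uv}=0$ for all $u,v\in N$.*

(b) *A vector $w$ solves $\Sigma$ if and only if some quadratic $q$ vanishing on $S$ satisfies $q_{uv}=w_{uv}$ for all distinct $u,v\in N$.*

PROOF. Assign one node of $L$ to each entry $Z$ of each list, and denote its variable by $y_Z$. Let $S_1$ be the set exposed by the sum of all products $y_Zy_{Z'}$ in which $Z,Z'$ are different entries of one list or entries of different boxes. A point of $S_1$ selects entries from one box only, and at most one from each of its lists.

For $v\in N$ let $\sigma_v$ be the sum of $y_Z$ over all entries $Z\ni v$ of first and third lists. Let $\tau_v$ be the same sum for second and fourth lists. By the disjointness condition, $\sigma_v$ and $\tau_v$ take only the values $0,1$ on $S_1$. For such values the penalty of Rosenberg (1975),
$$\sigma_v\tau_v+3z_v-2z_v\sigma_v-2z_v\tau_v,$$
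is nonnegative and vanishes exactly if $z_v=\sigma_v\tau_v$. Let $S$ be the set of points of $S_1$ at which all these penalties vanish. Then (a) follows from (2.6).

The points of $S$ are in bijection with the selections just described. Given a selection, put $X:=A\cap B$ if entries $A$ and $B$ of the first two lists are both selected, and $X:=\emptyset$ otherwise. Define $Y$ in the same way from the last two lists. By disjointness, the corresponding point of $S$ equals $\chi^{X\cup Y}$ on $N$.

Suppose that $q$ vanishes on $S$. Fix entries $A,B,C,D$ of the four lists of a box. For $\varepsilon\in\{0,1\}^4$ consider the point of $S$ with $(y_A,y_B,y_C,y_D)=\varepsilon$ and no other entry selected. Its coordinates on $N$ equal $\varepsilon_1\varepsilon_2$ on $A\cap B$, equal $\varepsilon_3\varepsilon_4$ on $C\cap D$, and vanish elsewhere. Write the value of $q$ at this point as a multilinear polynomial in $\varepsilon$. The coefficient of $\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4$ is
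$$\sum_{u\in A\cap B}\ \sum_{v\in C\cap D}q_{uv},$$
because no other monomial of $q$ depends on all four variables. The polynomial vanishes on $\{0,1\}^4$, so this coefficient is zero. Thus (3.1) holds.

Conversely, let $w$ solve $\Sigma$, and write $w\langle Z\rangle$ for the total weight of the edges within $Z$. Set
$$q:=\sum_{\{u,v\}\subseteq N}w_{uv}z_uz_v-\sum_{\text{boxes}}\Big(\sum_{A,B}w\langle A\cap B\rangle\,y_Ay_B+\sum_{C,D}w\langle C\cap D\rangle\,y_Cy_D\Big).$$
At a point of $S$ this equals $w[X:Y]$. That number is zero, either because $X$ or $Y$ is empty or by (3.1). ∎

Let $e,f$ be disjoint edges on $N$ and let $\rho\ne0$. We say that a system *forces the ratio $\rho$ on $(e,f)$* if every solution satisfies $w_f=\rho w_e$ and some solution has $w_e\ne0$.

THEOREM 3.3 (Transfer to Facets). *Let $\Sigma$ be a system of size $s$ on $N$ that forces the ratio $\rho$ on $(e,f)$.*

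(a) *Let $G$ be a graph on $N$ and $s+1$ further nodes, each of the latter being adjacent to all other nodes. Suppose that some solution with $w_e\neq0$ vanishes on all pairs that are not edges of $G$. Then $\mathrm{CUT}(G)$ has a facet $a^Tx\le a_0$ with $a_f=\rho a_e\ne0$.*

(b) *If $n\ge|N|+s+5\lceil\sqrt n\,\rceil+5$, then $\mathrm{CUT}(K_n)$ and $P_B(K_n)$ each have a facet of spread at least $|\rho|$.*

PROOF. Take $L,S,p$ from Theorem 3.2. Every quadratic $q$ vanishing on $S$ satisfies $q_f=\rho q_e$, and one such quadratic $q^*$ has $q^*_e\ne0$.

(a) Regard the further nodes as $L$ and the root. By assumption $q^*$ can be chosen so that both $p$ and $q^*$ are affine functions on $\mathrm{CUT}(G)$. The inequality $p\ge0$ defines a face whose vertices are the cuts given by $S$, and $q^*$ vanishes on this face. By Lemma 2.4(a), some facet containing the face has $a_e\neq0$. Its slack function vanishes on $S$, so $a_f=\rho a_e$.

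(b) For the cut polytope, enlarge $N$ by nodes that occur in no list and apply (a) to $K_n$.

For $P_B(K_n)$ we need an inequality with nonnegative coefficients. We obtain it by adding a weighted complete subgraph inequality, of the kind produced by node set contraction in Barahona, Grötschel and Mahjoub (1985).

Put $k:=\lceil\sqrt n\,\rceil$ and $V:=N\cup L$. Let $V_0$ consist of the four endnodes of $e$ and $f$, and let $V_1:=V\setminus V_0$. Add a set $T_1$ of $3k$ nodes, a set $T_2$ of $2k$ nodes, and a root $r$. Define node weights
$$\beta_v:=0\ \ (v\in V_0),\qquad\beta_v:=1\ \ (v\in V_1\cup T_1),\qquad\beta_v:=k\ \ (v\in T_2),\qquad\beta_r:=2k^2-|V_1|-3k.$$
Then $\beta_r>0$, and the total weight is $4k^2$. Hence, under (2.5),
$$\Big(\sum_{v\ne r}\beta_vz_v-2k^2\Big)^2=4k^4-\sum_{uv}\beta_u\beta_vx_{uv}.\tag{3.4}$$
Let $S'$ be the set of points of $\{0,1\}^{V\cup T_1\cup T_2}$ at which (3.4) vanishes and whose restriction to $V$ lies in $S$. We first show that
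$$\text{every quadratic $q$ vanishing on $S'$ satisfies }q_f=\rho q_e.\tag{3.5}$$

Average $q$ over all permutations of $T_1$ and of $T_2$, as in Minsky and Papert (1969). The average vanishes on $S'$. On 0/1-points it is a polynomial $\tilde q(z,t_1,t_2)$ of degree at most two, where $z$ is the restriction to $V$ and $t_i$ is the number of ones in $T_i$.

Fix $z\in S$ and put $\theta(z):=2k^2-\sum_{v\in V_1}z_v$, so that $k^2\le\theta(z)\le2k^2$. The line $t_1+kt_2=\theta(z)$ contains three integral points with $0\le t_1\le3k$ and $0\le t_2\le2k$, namely those with $t_2=\lfloor\theta(z)/k\rfloor-i$ for $i=0,1,2$. The polynomial $\tilde q(z,\cdot,\cdot)$ vanishes at these points, and therefore on the whole line. It follows that $\tilde q(z,\theta(z),0)$ defines a quadratic vanishing on $S$. Its coefficients at $e$ and $f$ are still $q_e$ and $q_f$, since $\theta$ involves no variable of $V_0$. This proves (3.5).

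Now add $\Lambda'$ times (3.4) to $q^*+\Lambda p$, and write the result as $a_0-a^Tx$. For large $\Lambda$ and any $\Lambda'>0$ it exposes $S'$. Moreover $a_f=\rho a_e\neq0$. By (3.4) we can choose $\Lambda'$ so large that $a_{uv}>0$ whenever $u,v\notin V_0$.

To remove the remaining negative coefficients, add a new node $\bar o$ for each $o\in V_0$. For every edge with a negative coefficient choose an endnode $o\in V_0$, call the other endnode $v$, and replace $x_{ov}$ by $1-x_{\bar ov}$. Then add $\Lambda''\sum_{o\in V_0}(1-x_{o\bar o})$. We obtain a function $a_0'-a'^Tx$ with $a'\ge0$. On cuts that separate each $o$ from $\bar o$ it agrees with $a_0-a^Tx$, and for large $\Lambda''$ it is positive on all other cuts.

Let $G$ be the graph formed by the edges with positive coefficient in $a'$. It has at most $n$ nodes. Let $e',f'$ be the edges of $G$ that are equal to, or have replaced, $e,f$. The inequality $a'^Tx\le a'_0$ defines a face of $P_B(G)$ containing the cuts that arise from $S'$ by placing each $\bar o$ opposite to $o$. Since $a'_{e'}\ne0$, Lemma 2.4(a) gives a facet $c^Tx\le c_0$ of $P_B(G)$ that contains this face and has $c_{e'}\ne0$.

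Substitute $x_{\bar ov}=1-x_{ov}$ and $x_{o\bar o}=1$ in its slack function. The result is a quadratic vanishing on $S'$, with coefficients $\pm2c_{e'}$ at $e$ and $\pm2c_{f'}$ at $f$. By (3.5) we have $|c_{f'}|=|\rho|\,|c_{e'}|$. Finally, $P_B(G)$ is the face of $P_B(K_n)$ on which all coordinates outside $G$ vanish, so Lemma 2.4(b) completes the proof. ∎

**4. Amplification.** We now describe a small system that multiplies a given number by a factor of order $m$ for each of $2m^2$ edges. The source of growth is the relation between conjunctions and parities that underlies the constructions of Håstad (1994) and Alon and Vũ (1997). Our task is to arrange it in boxes.

We identify a nonnegative integer $\alpha$ with the set of positions of the ones in its binary expansion, and write $|\alpha|$ for their number. For $\alpha\in[\ell]$ define
$$U_\alpha:=\{x\in[\ell]\mid\alpha\subseteq x\},\qquad H_\alpha:=\{x\in[\ell]\mid|\alpha\cap x|\text{ is even}\}.$$

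LEMMA 4.1. *Let $\ell\ge2$.*

(a) *The vectors $\chi^{H_\alpha}$, $\alpha\in[\ell]$, form a basis of $\mathbb R^\ell$, and for $\alpha\ne0$*
$$2^{|\alpha|-1}\chi^{U_\alpha}=\sum_{\gamma\subseteq\alpha}(-1)^{|\gamma|}\chi^{H_\gamma}.\tag{4.2}$$

(b) *The mean of $|\alpha|$ over $[\ell]$ is at least $\frac12\log\ell-1$, and its maximum is at most $\log\ell$. At most $\log\ell+2$ elements of $[\ell]$ satisfy $|\alpha|\le1$.*

PROOF. (a) The entry of $\chi^{H_\gamma}$ at $x$ is $\frac12(1+(-1)^{|\gamma\cap x|})$. For $\alpha\neq0$ we have $\sum_{\gamma\subseteq\alpha}(-1)^{|\gamma|}=0$. The sum $\sum_{\gamma\subseteq\alpha}(-1)^{|\gamma|+|\gamma\cap x|}$ equals $2^{|\alpha|}$ if $\alpha\subseteq x$ and is zero otherwise. This gives (4.2). The vectors $\chi^{U_\alpha}$ form a triangular matrix with unit diagonal. By (4.2) and $U_0=H_0$ they lie in the span of the vectors $\chi^{H_\gamma}$, which are thus a basis.

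(b) At least $\ell/2-2^{i-1}$ elements of $[\ell]$ have a one in position $i$. Summing over $0\le i<\lceil\log\ell\rceil$ gives the bound on the mean. The other two assertions are immediate. ∎

Given four disjoint node sets $X_0,X_1,Y_0,Y_1$, we call the edges of $[X_0:Y_0]\cup[X_1:Y_1]$ *inner edges* and those of $[X_0:Y_1]\cup[X_1:Y_0]$ *cross edges*.

THEOREM 4.3 (Amplifier). *Let $2\le b\le b'$ be integers, let $m:=bb'$, and suppose that $b\ge24\log^2m$. Let $X_0,X_1,Y_0,Y_1$ be disjoint sets of $m$ nodes each. Then there are sets $X^{\rm in}\subseteq X_0$, $Y^{\rm in}\subseteq Y_0$, $X^{\rm out}\subseteq X_1$, $Y^{\rm out}\subseteq Y_1$ and a system of size at most $52b'$, involving only inner and cross edges, with the following properties.*

(a) *For any weights on the cross edges and any $\xi\in\mathbb R$, exactly one choice of weights on the inner edges solves the system and satisfies $w[X^{\rm in}:Y^{\rm in}]=\xi$.*

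(b) *This solution satisfies $w[X^{\rm out}:Y^{\rm out}]=\rho\xi+\lambda$, where $\lambda$ is a linear function of the cross weights and $\rho$ is a constant with*
$$|\rho|\ge(2^{-10}m)^{2m^2}.$$

PROOF. Put $\ell_1=\ell_3:=b'$ and $\ell_2=\ell_4:=b$. For $\varepsilon=0,1$ identify $X_\varepsilon$ with $[\ell_1]\times[\ell_2]$ and $Y_\varepsilon$ with $[\ell_3]\times[\ell_4]$, and number the coordinates $1,2$ and $3,4$ accordingly. Let $\Omega:=[\ell_1]\times\dots\times[\ell_4]$. For $\alpha\in\Omega$ define
$$\eta(\alpha,\varepsilon):=w[H_{\alpha_1}\times H_{\alpha_2}:H_{\alpha_3}\times H_{\alpha_4}],\qquad\varphi(\alpha,\varepsilon):=w[U_{\alpha_1}\times U_{\alpha_2}:U_{\alpha_3}\times U_{\alpha_4}],$$
where in each expression the first set is taken in $X_\varepsilon$ and the second in $Y_\varepsilon$. By Lemma 4.1(a), the numbers $\eta(\alpha,\varepsilon)$ form a coordinate system for the inner weights.

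Let $I_i:=\{\gamma\in[\ell_i]\mid|\gamma|\ge2\}$ and $I:=I_1\times\dots\times I_4$. Our first equations are
$$\eta(\alpha,\varepsilon)=0\qquad\text{for all }\alpha\in\Omega\setminus I,\ \varepsilon\in\{0,1\}.\tag{4.4}$$

Call the elements $(\alpha,\varepsilon)$ of $I\times\{0,1\}$ *cells*, and number them $1,\dots,M$ in lexicographic order. Then $\varepsilon$ alternates, starting with $0$ and ending with $1$. For cell $t$ write the two numbers defined above as $\eta_t=w[X^t:Y^t]$ and $\varphi_t=w[\hat X^t:\hat Y^t]$. The remaining equations are
$$w[X^{t-1}\cup\hat X^t:Y^{t-1}\cup\hat Y^t]=0,\qquad t=2,\dots,M.\tag{4.5}$$
We take $(X^{\rm in},Y^{\rm in}):=(\hat X^1,\hat Y^1)$ and $(X^{\rm out},Y^{\rm out}):=(X^M,Y^M)$.

We first check that these equations form thirteen boxes. For $Z\subseteq[\ell_i]$ let $Z^{(i,\varepsilon)}$ be the set of nodes of $X_\varepsilon$ (if $i\le2$) or of $Y_\varepsilon$ (if $i\ge3$) whose coordinate $i$ lies in $Z$. The equations (4.4) are given by eight boxes, one for each $\varepsilon$ and each $\kappa\in\{1,\dots,4\}$. The $i$th list consists of the sets $H_\gamma^{(i,\varepsilon)}$ with $\gamma\in[\ell_i]$, where $\gamma\notin I_\kappa$ is required if $i=\kappa$.

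Pairs of consecutive cells $(\alpha,\varepsilon),(\alpha',1-\varepsilon)$ are of five kinds. In the first kind, $\varepsilon=0$ and $\alpha'=\alpha$. In the other four, $\varepsilon=1$ and, for some $\kappa\in\{1,\dots,4\}$,

- $\alpha_i'=\alpha_i$ for $i<\kappa$,
- $\alpha'_\kappa$ is the successor of $\alpha_\kappa$ in $I_\kappa$,
- $(\alpha_i,\alpha'_i)=(\max I_i,\min I_i)$ for $i>\kappa$.

Within each kind the four pairs $(\alpha_i,\alpha'_i)$ vary independently, each over at most $b'$ values. The equations (4.5) of one kind therefore form a box, whose $i$th list consists of the sets $H_{\alpha_i}^{(i,\varepsilon)}\cup U_{\alpha'_i}^{(i,1-\varepsilon)}$. Each of the thirteen boxes has size at most $4b'$.

(a) Since $\varepsilon$ alternates, (4.5) reads
$$\eta_{t-1}+\varphi_t+c_t=0,\tag{4.6}$$
where $c_t=w[X^{t-1}:\hat Y^t]+w[\hat X^t:Y^{t-1}]$ involves cross edges only. If cell $t$ is $(\alpha,\varepsilon)$, put $g_t:=2^{|\alpha_1|+\dots+|\alpha_4|-4}\ge16$. Applying (4.2) in all four coordinates expresses $g_t\varphi_t$ as a signed sum of the numbers $\eta(\gamma,\varepsilon)$ with $\gamma_i\subseteq\alpha_i$ for all $i$. For $\gamma\ne\alpha$ such a number either vanishes by (4.4) or belongs to an earlier cell. Hence
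$$g_t\varphi_t=\pm\eta_t+\sum_{j<t}d_{tj}\eta_j,\qquad d_{tj}\in\{0,\pm1\}.\tag{4.7}$$
Starting from $\varphi_1=\xi$, equations (4.6) and (4.7) determine $\eta_1,\dots,\eta_M$ one after another and impose no further condition. This proves (a).

(b) The solution is linear in $\xi$ and the cross weights. To estimate $\rho$ we may therefore set $\xi=1$ and all cross weights to zero, so that $\rho=\eta_M$. Then $|\eta_1|=g_1$, and
$$|\eta_t|\ge g_t|\eta_{t-1}|-\sum_{j<t}|\eta_j|\qquad(t\ge2).$$
If the absolute values at least double in every step before $t$, the sum on the right is at most $2|\eta_{t-1}|$. In that case $|\eta_t|\ge\frac12g_t|\eta_{t-1}|\ge2|\eta_{t-1}|$. By induction $|\rho|\ge\prod_t(g_t/2)$, that is,
$$\log|\rho|\ge2\sum_{\alpha\in I}\bigl(|\alpha_1|+\dots+|\alpha_4|-5\bigr).$$
By Lemma 4.1(b), the same sum taken over all $m^2$ elements of $\Omega$ is at least $m^2(\log m-9)$. Each of its terms is at most $2\log m$, and
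$$|\Omega\setminus I|\le4m^2(\log m+2)/b\le12m^2(\log m)/b.$$
The terms outside $I$ thus contribute at most $24m^2(\log^2m)/b\le m^2$. We conclude that $\log|\rho|\ge2m^2(\log m-10)$. ∎

**5. Facets with large coefficients.** It remains to connect amplifiers in series so that almost every edge of $K_n$ is an inner edge of one of them. The cross edges of each amplifier must be determined before its inner edges, and most edges must belong to large amplifiers. A binary subdivision of the node set achieves both.

THEOREM 5.1. *For all sufficiently large $n$ there is a system of size $O(n^{3/4}\log n)$, on at most $n-n^{4/5}+O(n^{1/6}\log n)$ nodes, that forces a ratio $\rho$ with*
$$\log|\rho|\ge\binom n2\bigl(\log n-14-o(1)\bigr).$$

PROOF. Put
$$J:=\lfloor\tfrac16\log n\rfloor,\qquad b:=\Big\lfloor\sqrt{(n-n^{4/5})/2^J}\Big\rfloor,\qquad n_0:=2^Jb^2.$$
For large $n$ we have $n-2n^{4/5}\le n_0\le n-n^{4/5}$ and $b\ge24\log^2n$. We start with the $n_0$ nodes of $\{0,1\}^J\times[b]\times[b]$ and call the first component of a node its *address*. For a binary word $u$ of length $j\le J$, let $N_u$ be the set of nodes whose address begins with $u$. It has $m_j:=n_0/2^j$ elements.

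A *stage of level $j$*, where $2\le j\le J$, is a pair of words $u,v$ of length $j-1$ that differ in exactly one position, with $u$ having the zero there. To this stage we assign the amplifier with $b'=2^{J-j}b$ on
$$X_0:=N_{u0},\qquad X_1:=N_{u1},\qquad Y_0:=N_{v1},\qquad Y_1:=N_{v0}.$$
There are $(j-1)2^{j-2}$ stages of level $j$, and $R\le J2^J$ stages in all. We number them $1,\dots,R$ in order of decreasing level.

Call an edge *void* if the addresses of its endnodes differ in exactly one position. If the addresses differ in at least two positions, the edge is an inner edge of exactly one stage, whose level is the position of the second difference. For a cross edge of a stage of level $j$, the addresses differ in exactly one of the first $j$ positions. Consequently
$$\text{every cross edge of a stage is void or is an inner edge of an earlier stage.}\tag{5.2}$$

For each pair of addresses $u,v$ that differ in one position we take the box whose lists are the rows of $N_u$, the columns of $N_u$, the rows of $N_v$ and the columns of $N_v$. These $J2^{J-1}$ boxes have size $4b$ each, and they say that all void edges have weight zero.

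Next we add $2(R+1)$ nodes, forming disjoint edges $e_i=o_io'_i$ for $i=0,\dots,R$. To *tie* a pair $(X,Y)$ to $e_i$ means to impose the three equations
$$w[X:\{o'_i\}]=0,\qquad w[\{o_i\}:Y]=0,\qquad w[X\cup\{o_i\}:Y\cup\{o'_i\}]=0.$$
They imply $w[X:Y]=-w_{e_i}$. They are equivalent to this equation if all other edges at $o_i$ and $o_i'$ have weight zero.

We treat the stages in order and maintain the following assertion.

(5.3) *After stage $i$, the weights of the void edges, of the inner edges of stages $1,\dots,i$, and of $e_0,\dots,e_i$ are fixed multiples of $w_{e_0}$ in every solution. There is a solution with $w_{e_0}=1$ that vanishes on all edges not listed here.*

Write $w_{e_i}=\mu_iw_{e_0}$. Before the first stage, (5.3) holds with $\mu_0=1$. At stage $i$ we add the equations of its amplifier and tie $(X^{\rm out},Y^{\rm out})$ to $e_i$. In addition we do one of two things: we tie $(X^{\rm in},Y^{\rm in})$ to $e_{i-1}$, or we impose $w[X^{\rm in}:Y^{\rm in}]=0$.

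By (5.2), the cross weights of the stage are already fixed multiples of $w_{e_0}$, and its inner edges occur in no earlier equation. Neither does $e_i$. Theorem 4.3 shows that either choice preserves (5.3). Let $\rho_i$ be the constant of the amplifier and let $\lambda_iw_{e_0}$ be the value of its function $\lambda$. The two choices give
$$\mu_i=\rho_i\mu_{i-1}-\lambda_i\qquad\text{and}\qquad\mu_i=-\lambda_i,$$
respectively. At least one of them satisfies $|\mu_i|\ge\frac12|\rho_i|\,|\mu_{i-1}|$, and we make that choice.

The final system forces the ratio $\rho:=\mu_R$ on $(e_0,e_R)$. It has $n_0+2R+2$ nodes, and its size is at most
$$J2^{J+1}b+R(52\cdot2^Jb+24)=O(J4^Jb)=O(n^{3/4}\log n).$$
By Theorem 4.3(b),
$$\log|\rho|\ge\sum_{j=2}^J(j-1)2^{j-2}\cdot2m_j^2(\log m_j-10)-R=\frac{n_0^2}2\sum_{j=2}^J\frac{j-1}{2^j}(\log n_0-j-10)-R.\tag{5.4}$$
We have $\sum_{j=2}^J(j-1)2^{-j}=1-(J+1)2^{-J}$ and $\sum_{j\ge2}j(j-1)2^{-j}=4$. Hence the right-hand side of (5.4) is at least $\frac12n_0^2(\log n_0-14-o(1))$. The claim follows from $n_0=n(1-O(n^{-1/5}))$. ∎

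PROOF OF THEOREM 2.3. For large $n$, the system of Theorem 5.1 satisfies $|N|+s+5\lceil\sqrt n\,\rceil+5\le n$ and $|\rho|\ge(2^{-15}n)^{\binom n2}$. Theorem 3.3(b) gives the required facets. The upper bound is (2.2). ∎

**6. Examples and final remarks.** We first consider $\mathrm{CUT}(K_{n,n})$. Its facets are the tight correlation Bell inequalities for two parties with $n$ two-valued measurements each, cf. Avis, Imai and Ito (2006). By (2.2) their height is at most $n^{n^2}$.

COROLLARY 6.1. *For all sufficiently large $n$, the polytope $\mathrm{CUT}(K_{n,n})$ has a facet of spread at least $(2^{-15}n)^{n^2}$.*

PROOF. Carry out the proof of Theorem 5.1 with $2n$ in place of $n$. Keep only those stages and void edges whose words differ in the first position. Then (5.2) remains true, and there are $2^{j-2}$ stages of level $j$. In place of (5.4) we obtain
$$\log|\rho|\ge\frac{n_0^2}2\sum_{j=2}^J2^{-j}(\log n_0-j-10)-R=n^2\bigl(\log n-12-o(1)\bigr).$$

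Call the nodes $o_i$ and the nodes whose address begins with $0$ *left* nodes, and call the others *right* nodes. The solution in (5.3) vanishes except on edges between left and right. Let $s$ be the size of the system. For large $n$ each side has at most $n-s-1$ nodes, and we add unused nodes to reach this number.

Contracting a matching of $s+1$ edges in $K_{n,n}$ and merging parallel edges gives a graph $G$ to which Theorem 3.3(a) applies. The face of $\mathrm{CUT}(K_{n,n})$ on which the matching edges are zero is the image of $\mathrm{CUT}(G)$ under the map that copies each coordinate to the corresponding parallel edges. The edges $e_0$ and $e_R$ are parallel to no others, so Lemma 2.4(b) preserves the ratio of their coefficients. ∎

Large coefficients also occur in very sparse graphs.

COROLLARY 6.2. *Among graphs $G$ of order $\nu$ and maximum degree three, the largest height of a facet of $P_B(G)$ is $2^{\Theta(\nu\log\nu)}$. The same holds for $\mathrm{CUT}(G)$, and for the spread in place of the height.*

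PROOF. The upper bound follows from (2.2). For the lower bound, choose $n$ maximal with $n(2n-3)\le\nu$. Replace each node of $K_n$ by a path with $2n-3$ nodes, and attach its $n-1$ edges to the first, third, fifth, … node of the path. Add isolated nodes to reach order $\nu$.

An edge set containing all path edges is bipartite, resp. a cut, exactly if its other edges form a bipartite set, resp. a cut, in $K_n$. So the face on which all path edges equal one is a copy of the corresponding polytope of $K_n$. Now apply Theorem 2.3 and Lemma 2.4(b). ∎

COROLLARY 6.3. *Let $t$ be sufficiently large, and let $G=[V,E]$ be a connected graph with a $K_t$-minor. Then $\mathrm{CUT}(G)$ has a facet of height at least $(2^{-15}t)^{\binom t2}/|E|$.*

PROOF. Partition $V$ into $t$ connected, pairwise adjacent sets. The face on which all edges within these sets are zero is a copy of $\mathrm{CUT}(K_t)$. By Lemma 2.4(b), the facet of Theorem 2.3 arises, up to scaling, from a facet of $\mathrm{CUT}(G)$ by summing the coefficients between each pair of sets. These sums are integers, so one of them is at least $(2^{-15}t)^{\binom t2}$ in absolute value. ∎

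An example is the two-layer grid $t\times t\times2$, on which Barahona (1982) studied spin glasses. Joining row $i$ of the upper layer to column $i$ of the lower layer, for each $i$, gives a $K_t$-minor. With $\nu=2t^2$, the largest height of a facet of its cut polytope is therefore $2^{\Theta(\nu\log\nu)}$.

Theorem 2.3 also limits the extent to which instances of the max-cut problem can be rounded. A facet determines its normal vector up to scaling. Hence, for large $n$, there are integral weights on $K_n$, possibly of both signs, such that every integral weighting with the same maximum cuts has an entry of at least $(\frac12-o(1))n^2\log n$ bits.

Our proof does not write the facets down completely. For $\mathrm{CUT}(K_n)$, assertion (5.3) determines all but $o(n^2)$ of the coefficients up to a common factor, and the others come from Lemma 2.4. We have not tried to optimize the constant $2^{-15}$, and we do not know whether the $\binom n2$th root of the largest height, divided by $n$, has a limit. It would also be interesting to find the order of growth for graphs that become planar when one node is removed. These graphs led Barahona, Grötschel and Mahjoub to the bicycle wheel inequalities, and since they have no $K_6$-minor, Corollary 6.3 does not apply to them.
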